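# How Fast Do the Rich Get Richer? Balancedness of Exchangeable Partitions Without Product Form

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Sang (2022) proved that an infinitely exchangeable random partition of product form always prefers unbalanced partitions, and conjectured that the product form is unnecessary. We prove their conjecture and determine all cases of equality. We also characterize the infinitely exchangeable partitions that are more, or less, balanced than a given projective Gibbs partition. We then find how strong the "rich-get-richer" effect has to be. In every infinitely exchangeable model, a cluster that reaches size $s$ receives on average the predictive weight $s-\delta$, where $\delta\ge0$ is an explicit statistic of the partition. The error bound does not depend on the model and has optimal order. Hence a model with infinitely many clusters is, on average, at least as balance-averse as the Chinese restaurant process. Finally, we show that a one-sided comparison of balancedness controls the asymptotic number of clusters.

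## 1. Introduction

A random partition prior determines how many clusters to expect and how evenly the datapoints fill them. Lee and Sang (2022) formalized the second property. They called a model *balance-averse* if making the cluster sizes more even, with the number of clusters fixed, never raises the probability of a partition. Their Theorem 3.2 says that a Gibbs (product-form) partition is balance-averse exactly when its weights are log-convex. They deduced that every infinitely exchangeable Gibbs partition is balance-averse (their Corollary 3.4), and they also treated mixtures of log-convex Gibbs forms (their Theorem 3.5). Three questions remain.

First, is the product form *needed*? Lee and Sang conjectured that it is not. The question matters for priors that are not specified in product form, such as Markov stick-breaking processes (Gil-Leyva et al., 2026) and the pairwise competition process (Nosa and Sosa, 2026).

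Second, how *strong* is the effect? Balance-averseness says only that a small cluster is no more attractive than a large one. For Gibbs partitions the attraction of a cluster of size $s$ is proportional to $s-\sigma$ (Gnedin and Pitman, 2006), and Lee et al. (2013) also derive linearity within a restricted class of prediction rules. Favaro et al. (2016) related the Pitman–Yor rule to the estimator of Good (1953). Ohannessian and Dahleh (2012) obtained such discounting for regularly varying frequencies, and showed that the Good–Turing estimator is not universally consistent in relative error. We know of no earlier result of this kind that covers all infinitely exchangeable partitions.

Third, does balancedness constrain the *number* of clusters? In the Gibbs class, the parameter $\sigma$ governs both, but this might be an artifact of the product form.

**Scope and Contributions.** First, we prove the conjecture and identify the cases of equality (Theorem 3.1). Second, we give a necessary and sufficient condition for an infinitely exchangeable partition to be more or less balanced than a Gibbs partition of type $\sigma$ (Theorem 3.4). Third, we show that a discounted linear prediction rule holds on average in every infinitely exchangeable model, with an error of optimal order (Theorem 4.1). This replaces a bound that grows linearly in the sample size by a sharp constant (Corollary 4.2). Finally, we extend the limit theorems for the number of clusters from Gibbs partitions to partitions satisfying only a one-sided comparison (Theorem 4.4).

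## 2. Backgrounds

### 2.1 Notations

Throughout, $\Pi$ is an infinitely exchangeable random partition of $\mathbb N$. Its restriction to $[n]$ is $\Pi_n$, and $\mathcal F_n=\sigma(\Pi_n)$. The exchangeable partition probability function (EPPF) $p(\boldsymbol n)$ is the probability of any one partition with cluster sizes $\boldsymbol n=(n_1,\dots,n_k)$.

Let $M_{n,s}$ be the number of clusters of $\Pi_n$ of size exactly $s$, and let $L_{n,s}$ be the number of size at least $s$. The total number of clusters is $K_n=L_{n,1}$. We write $L_{\infty,s}$ and $K_\infty$ for the limits.

Let $q_n(s)$ be the conditional probability, given $\mathcal F_n$, that $n+1$ joins a specified cluster of size $s$. It is a function of the cluster sizes of $\Pi_n$. We set it to zero if $M_{n,s}=0$.

### 2.2 Balancedness and Gibbs Partitions

A *downshift* is a move
$$(a+1,b,\boldsymbol r)\mapsto(a,b+1,\boldsymbol r),\qquad a>b\ge1,$$
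where $\boldsymbol r$ lists the remaining sizes and the order of the parts is ignored. Write $\boldsymbol n\prec\boldsymbol n'$ if one or more downshifts lead from $\boldsymbol n$ to $\boldsymbol n'$. Following Lee and Sang, $\Pi$ is *balance-averse*, *balance-seeking* or *balance-neutral* if $p$ is respectively nonincreasing, nondecreasing or constant along $\prec$. If $\Pi_n$ has sizes $(a,b,\boldsymbol r)$ with $a>b$, then
$$\frac{q_n(b)}{q_n(a)}=\frac{p(a,b+1,\boldsymbol r)}{p(a+1,b,\boldsymbol r)}.\tag{1}$$

A *Gibbs partition* has $p(\boldsymbol n)=V_{n,k}\prod_jW_{n_j}$. Gnedin and Pitman (2006) showed that, outside degenerate cases, infinite exchangeability allows only $W_s\equiv1$ and
$$W^\sigma_s=\Gamma(s-\sigma)/\Gamma(1-\sigma),\qquad -\infty<\sigma<1,$$
up to normalization. The Chinese restaurant process (CRP) has $\sigma=0$.

### 2.3 The Paintbox

By Kingman's theorem (Kingman, 1978), $\Pi$ can be constructed as follows. Draw random *atoms* $P_1\ge P_2\ge\dots\ge0$ with *dust* $P_0=1-\sum_{i\ge1}P_i\ge0$. Given $P$, draw i.i.d. *colors* $X_1,X_2,\dots$ with $\mathbb P(X_m=i\mid P)=P_i$ for $i\ge0$. Datapoints with the same nonzero color form a cluster, and those with color $0$ are singletons.

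The frequency of the cluster of $m$ is $x_m=P_{X_m}1\{X_m\ge1\}$. If this cluster has size $s$ in $\Pi_n$, then $q_n(s)=\mathbb E[x_m\mid\mathcal F_n]$. We write $p_P$ for the EPPF given $P$.

## 3. Balancedness of General Exchangeable Partitions

### 3.1 Do the Rich Always Get Richer?

Our first result settles the conjecture. All proofs are in the appendix.

**Theorem 3.1.** *Every infinitely exchangeable random partition is balance-averse. For $\boldsymbol n\prec\boldsymbol n'$, the equality $p(\boldsymbol n)=p(\boldsymbol n')$ holds if and only if, almost surely on $\{p_P(\boldsymbol n)>0\}$,*

- *all positive atoms are equal, and*
- *$P_0=0$ in the case that $\boldsymbol n'$ has fewer parts equal to $1$ than $\boldsymbol n$.*

The inequality is the classical one of Muirhead (1903), applied inside the paintbox. The equality cases show that a single comparison on four datapoints decides neutrality.

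**Corollary 3.2.** *The following are equivalent:*

1. *$p(2,2)\ge p(3,1)$.*
2. *$\Pi$ is balance-seeking.*
3. *$\Pi$ is balance-neutral.*
4. *Almost surely, either $P_0=1$ or $P_1=\dots=P_T=1/T$ for some $T\in\mathbb N$.*

Apart from the all-singleton component, the implication from 3 to 4 is Theorem 3.6 of Lee and Sang.

### 3.2 Comparison with Gibbs Partitions

**Definition 3.3.** $\Pi$ is *at least as balanced as* $\boldsymbol W^\sigma$ if $p(\boldsymbol n)/\prod_jW^\sigma_{n_j}$ is nondecreasing along $\prec$. It is *at most as balanced as* $\boldsymbol W^\sigma$ if this ratio is nonincreasing.

For Gibbs partitions with positive weights, this is Lee and Sang's comparison by relative log-concavity, or equivalently by their B-sequence. In general there is no weight sequence to inspect, and we use a conditional distribution instead.

Let $D$ be the event that $1$ and $2$ lie in different clusters and $x_1+x_2>0$. On $D$, let $\Pi^*$ be obtained from $\Pi$ by merging these two clusters, and put
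$$\xi=\frac{x_1}{x_1+x_2}.$$

Let $\beta=\mathsf{Beta}(1-\sigma,1-\sigma)$. For $0\le\ell\le\frac12$, let $\beta^{\rm in}_\ell$ be $\beta$ conditioned on $|u-\frac12|\le\ell$, and let $\beta^{\rm out}_\ell$ be $\beta$ conditioned on $|u-\frac12|\ge\ell$. The two degenerate cases are defined by weak continuity: $\beta^{\rm in}_0$ is the point mass at $\frac12$, and $\beta^{\rm out}_{1/2}$ is uniform on $\{0,1\}$.

**Theorem 3.4.** *Let $-\infty<\sigma<1$ and $\mathbb P(D)>0$. Let $\nu$ be the conditional law of $\xi$ given $\Pi^*$ under $\mathbb P(\cdot\mid D)$. Then $\Pi$ is*

- *at least as balanced as $\boldsymbol W^\sigma$ if and only if $\nu$ is almost surely a mixture of the laws $\beta^{\rm in}_\ell$;*
- *at most as balanced as $\boldsymbol W^\sigma$ if and only if $\nu$ is almost surely a mixture of the laws $\beta^{\rm out}_\ell$.*

If $\mathbb P(D)=0$, both comparisons hold trivially.

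**Example.** Consider a homogeneous normalized completely random measure with Lévy density $\lambda$. If $x^{1+\sigma}\lambda(x)$ is log-concave, its partition is at least as balanced as $\boldsymbol W^\sigma$. In particular, $\lambda(x)=x^{-1}1\{x<1\}$ gives infinitely many clusters, is at least as balanced as the CRP, and satisfies the strict inequality $p(3,1)<2p(2,2)$; see Appendix B. So the CRP is not the most balanced model with infinitely many clusters in the sense of Definition 3.3. The next section shows that it is the most balanced on average.

## 4. The Strength of the Rich-Get-Richer Effect

### 4.1 A Universal Prediction Rule

Fix $s\ge1$. Let $\tau_j=\inf\{n:L_{n,s}=j\}$ be the $j$th time at which a cluster reaches size $s$. Its *predictive weight* at that time is
$$y_j=\tau_j\,q_{\tau_j}(s).$$
For $n\ge\tau_1$, define the average weight and the empirical discount by
$$w_{n,s}=\frac1{L_{n,s}}\sum_{j\le L_{n,s}}y_j,\qquad \delta_{n,s}=\frac{sM_{n,s}}{L_{n,s}}\in[0,s].$$
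The first depends on the model, while the second is read off the observed partition. Put
$$R_n=\sum_{j\le L_{n,s}}y_j-sL_{n,s+1},$$
so that $R_n=L_{n,s}\{w_{n,s}-(s-\delta_{n,s})\}$ for $n\ge\tau_1$.

**Theorem 4.1.** *For every infinitely exchangeable random partition and all integers $s,k\ge1$,*
$$\mathbb E\Big[\sup_{n:\,L_{n,s}\le k}R_n^2\Big]\le36\,s(s+1)\,k.\tag{2}$$
*Consequently, almost surely on $\{L_{\infty,s}=\infty\}$,*
$$w_{n,s}=s-\delta_{n,s}+O\big(L_{n,s}^{-1/2}\log L_{n,s}\big).\tag{3}$$
*For each $s$, the order $k$ in (2) cannot be improved.*

Constants in almost sure $O(\cdot)$ bounds may be random.

To express this in terms of balancedness, let $a_n$ be the largest cluster size of $\Pi_n$. Put $\rho_j=q_{\tau_j}(s)/q_{\tau_j}(a_{\tau_j})$, with $\rho_j=1$ if $a_{\tau_j}=s$. By (1), $\rho_j$ is the factor by which the EPPF changes under a downshift from the largest cluster to the cluster that has just reached size $s$.

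**Corollary 4.2.** *Almost surely on $\{P_1>0,\ L_{\infty,s}=\infty\}$,*
$$\frac1k\sum_{j\le k}a_{\tau_j}\rho_j=s-\delta_{\tau_k,s}+o(1)\le s+o(1).$$

Balance-averseness gives only $a_{\tau_j}\rho_j\le a_{\tau_j}$, which grows linearly with the sample size. The constant $s$ is sharp, since the CRP has $a_{\tau_j}\rho_j=s$ for all $j$.

**Remark.** The averaging is necessary. For $P_i=2^{-i}$ and $s=1$, we have $\limsup_jy_j=\infty$ almost surely; see Appendix B.

### 4.2 Balancedness and the Number of Clusters

The average weights determine the growth exponent of the number of clusters.

**Corollary 4.3.** *Almost surely on $\{L_{\infty,s}=\infty\}$,*
$$\frac1{\log n}\sum_{m=\tau_1}^n\frac{w_{m,s}}m=s-\frac{\log L_{n,s}}{\log n}+o(1).$$
*Almost surely on the event that $K_\infty=\infty$ and $\log K_n/\log n$ has a limit $\alpha<1$, the left side converges to $s-\alpha$ for every $s$.*

Thus the Gibbs rule $W^\alpha_{s+1}/W^\alpha_s=s-\alpha$ reappears, after averaging, in every model with growth exponent $\alpha<1$ and infinitely many clusters.

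A pointwise comparison gives more than the exponent. Let $c_n(\sigma)$ equal $1$ for $\sigma<0$, $\log n$ for $\sigma=0$, and $n^\sigma$ for $0<\sigma<1$.

**Theorem 4.4.** *Let $-\infty<\sigma<1$.*

*(a) If $\Pi$ is at least as balanced as $\boldsymbol W^\sigma$, then almost surely either all clusters of $\Pi$ are singletons or $K_n/c_n(\sigma)$ converges to a finite limit.*

*(b) If $\sigma>0$ and $\Pi$ is at most as balanced as $\boldsymbol W^\sigma$, then almost surely either $\Pi$ has one cluster or $K_n/n^\sigma$ converges to a limit in $(0,\infty]$.*

For Gibbs partitions, which satisfy both comparisons, this convergence is known (Gnedin and Pitman, 2006; Pitman, 2006). The limit is positive and finite in the Ewens–Pitman family, so the normalizations are sharp.

## 5. Concluding Remarks

Exchangeability and projectivity alone cause the rich to get richer. When there are infinitely many clusters, they also fix the average strength of the effect. A prior that is at least as balanced as some Dirichlet-multinomial model must have finitely many clusters, unless all its clusters are singletons. Leaving the Gibbs class does not remove this tradeoff.

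We have not determined whether $K_n/\log n$ must have a limit in $[0,\infty]$ when $\Pi$ is at most as balanced as the CRP. Balancedness for non-exchangeable models, also raised by Lee and Sang, is not addressed here.

---

Appendix A proves the results in the order in which they were stated. Appendix B verifies the two examples.

## A. Proofs of Theorems

### A.1 Proof of Theorem 3.1

We merge two sampled clusters, a device familiar from split-and-merge chains (Pitman, 2002). Let $\pi^*$ be a partition of $[n]$ in which $1$ and $2$ share a cluster of size $t\ge3$ and the other sizes are $\boldsymbol r$. Put $E=D\cap\{\Pi_n^*=\pi^*\}$. Then, with $0^0=1$,
$$p(c,t-c,\boldsymbol r)=\mathbb E\big[\xi^{c-1}(1-\xi)^{t-c-1};E\big],\qquad1\le c<t.\tag{4}$$

To see this, condition on $P,X_1,X_2$ and $\Pi^*$. On $D$, each datapoint of the merged cluster other than $1$ and $2$ belongs to the cluster of $1$ independently with probability $\xi$. The right side of (4) is therefore the probability of $D$ together with one specified split of $\pi^*$ separating $1$ from $2$. Since $t\ge3$, such a split implies $D$ almost surely.

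*The inequality.* Take $t=a+b+1$ with $a>b\ge1$, and put $\eta=1-\xi$. By (4) and the symmetry of $p$,
$$p(a+1,b,\boldsymbol r)-p(a,b+1,\boldsymbol r)=\tfrac12\mathbb E\big[(\xi\eta)^{b-1}(\xi-\eta)(\xi^{a-b}-\eta^{a-b});E\big]\ge0.\tag{5}$$

*Necessity of the equality conditions.* Since (5) also holds given $P$, we may assume that $P$ is deterministic. If $p_P(\boldsymbol n)=0$, then $p_P(\boldsymbol n')=0$. So suppose $p_P(\boldsymbol n)=p_P(\boldsymbol n')>0$. At every step of a chain of downshifts from $\boldsymbol n$ to $\boldsymbol n'$, the difference (5) vanishes and $p_P(a+1,b,\boldsymbol r)>0$.

Fix a step. Choose a coloring of positive probability for a partition with sizes $(a+1,b,\boldsymbol r)$ whose first two clusters contain $1$ and $2$, respectively.

If $b=1$ and $P_0>0$, recolor the second cluster with $0$. This gives $\xi=1$ on a part of $E$ of positive probability, so (5) is strict, a contradiction. Hence $P_0=0$ if some step has $b=1$. These are exactly the steps that reduce the number of parts equal to $1$, and no step increases that number.

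In every case, then, the first two clusters have nonzero colors. If two positive atoms differ, permute the positive atoms so that these two color the first two clusters. Then $\xi\notin\{0,\frac12,1\}$ on a part of $E$ of positive probability, and (5) is again strict.

*Sufficiency.* Suppose there are $T$ positive atoms, all equal to $x$. If $\boldsymbol n$ has $k$ parts with sum $n$, of which $m$ equal $1$, then
$$p_P(\boldsymbol n)=\sum_{j=0}^m\binom mjP_0^j\,x^{n-j}\prod_{i=0}^{k-j-1}(T-i).$$
This depends only on $(n,k,m)$, and only on $(n,k)$ if $P_0=0$. ∎

### A.2 Proof of Corollary 3.2

The implications $4\Rightarrow3\Rightarrow2\Rightarrow1$ are immediate. Under 1, Theorem 3.1 gives $p(3,1)=p(2,2)$. So almost surely either $P_0=0$ and the positive atoms are equal, or
$$p_P(3,1)=\sum_{i\ge1}P_i^3(1-P_i)=0.$$
In the latter case $P_0=1$ or $P_1=1$. ∎

### A.3 Proof of Theorem 3.4

Write $W=W^\sigma$. The beta integral gives
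$$\int u^{c-1}(1-u)^{d-1}\,\beta(du)=W_cW_d\,\frac{\Gamma(2-2\sigma)}{\Gamma(c+d-2\sigma)}.\tag{6}$$

*Sufficiency.* For $a>b\ge1$, put $\Delta=\varphi_{a+1,b}-\varphi_{a,b+1}$, where
$$\varphi_{c,d}(u)=\frac{u^{c-1}(1-u)^{d-1}+u^{d-1}(1-u)^{c-1}}{2W_cW_d}.$$
By (6), $\int\Delta\,d\beta=0$. With $e^{2z}=u/(1-u)$, the ratio $\varphi_{a+1,b}/\varphi_{a,b+1}$ is a positive multiple of
$$\frac{\cosh((a-b+1)z)}{\cosh((a-b-1)z)},$$
which is strictly increasing in $|z|$. So $\Delta$ changes sign exactly once as $|u-\frac12|$ increases, from negative to positive. It follows that
$$\int\Delta\,d\beta_\ell^{\rm in}\le0\le\int\Delta\,d\beta_\ell^{\rm out},\tag{7}$$
and the first inequality is strict for $\ell<\frac12$. By (4),
$$\frac{p(a+1,b,\boldsymbol r)}{W_{a+1}W_b}-\frac{p(a,b+1,\boldsymbol r)}{W_aW_{b+1}}=\mathbb E\Big[\int\Delta\,d\nu\,;E\Big].$$
Both sufficiency claims follow.

*Necessity.* Suppose that $\Pi$ is at least as balanced as $\boldsymbol W^\sigma$, and work under $\mathbb P(\cdot\mid D)$. Let $t_n$ be the size of the merged cluster in $\Pi_n^*$. Let $\xi_n$ be the fraction of it that lies in the cluster of $1$. Almost surely, $t_n\to\infty$ and $\xi_n\to\xi$.

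Let $\nu_n$ be the conditional law of $\xi_n$ given $\Pi_n^*$. Dominated convergence for conditional expectations along a filtration (Hunt's lemma) gives $\nu_n\to\nu$ weakly, almost surely.

If $t_n=t\ge3$ and the other sizes are $\boldsymbol r$, then
$$\nu_n(\{c/t\})\propto\binom{t-2}{c-1}W_cW_{t-c}\,h(c),\qquad h(c)=\frac{p(c,t-c,\boldsymbol r)}{W_cW_{t-c}}.$$
By assumption, $h$ is a nonincreasing function of $|c-t/2|$. Let $\gamma_t$ be the law obtained by replacing $h$ with $1$. Then $\nu_n$ is a mixture of the laws
$$\gamma_{t,\ell}=\gamma_t\big(\cdot\bigm||u-\tfrac12|\le\ell\big),$$
over those $\ell\le\frac12$ for which the conditioning event has positive mass. By (6), $\gamma_t$ is the law of $(1+\mathsf{Bin}(t-2,u))/t$ with $u\sim\beta$. Hence $\gamma_t\to\beta$ weakly.

Let $d$ be the bounded Lipschitz metric. We claim that $\sup_\ell d(\gamma_{t,\ell},\beta_\ell^{\rm in})\to0$. By compactness it suffices to consider sequences with $t\to\infty$ and $\ell_t\to\ell$.

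- If $\ell>0$, both laws converge to $\beta_\ell^{\rm in}$, because $\beta$ has no atoms and gives positive mass to the limiting window.
- If $\ell=0$, both converge to the point mass at $\frac12$.

By convexity of $d$, the distance from $\nu_n$ to the set of mixtures of the $\beta_\ell^{\rm in}$ tends to zero. That set is compact, since $\ell\mapsto\beta_\ell^{\rm in}$ is continuous on $[0,\frac12]$. So it contains $\nu$.

For the opposite comparison, $h$ is nondecreasing in $|c-t/2|$, and we use the windows $|u-\frac12|\ge\ell$. The degenerate case is now $\ell_t\to\frac12$. There both laws are symmetric and concentrate near $\{0,1\}$, so both converge to $\beta_{1/2}^{\rm out}$. The rest of the argument is unchanged. ∎

### A.4 Proof of Theorem 4.1

We write $R_n$ as a forward martingale, a backward martingale and a bounded remainder. This type of decomposition goes back to Lyons and Zheng (1988). The backward step is the leave-one-out identity behind the estimator of Good (1953).

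*Step 1: the decomposition.* Write $L_m=L_{m,s}$, and define
$$I_{m,r}=L_{m,r}-L_{m-1,r},\qquad Y_m=m\,q_m(s)I_{m,s},\qquad Q_m=M_{m,s}\,q_m(s)\in[0,1],$$
with $Q_0=0$. Thus $I_{m,r}$ indicates that the cluster of $m$ in $\Pi_m$ has size $r$.

Let $\mathcal H_m$ be the $\sigma$-field of events about $\Pi$ that are invariant under permutations of $[m]$. These fields decrease in $m$. The cluster sizes of $\Pi_n$ are $\mathcal H_m$-measurable for all $n\ge m$. Averaging over permutations of $[m]$ gives
$$\mathbb E[I_{m,r}\mid\mathcal H_m]=rM_{m,r}/m.\tag{8}$$
By (8) and the definition of $q_m$,
$$\mathbb E[Y_m\mid\mathcal H_m]=sQ_m,\qquad\mathbb E[I_{m,s+1}\mid\mathcal F_{m-1}]=Q_{m-1}.$$

Set
$$A_m^-=(Y_m-sQ_m)1\{L_m\le k\},\qquad A_m^+=(I_{m,s+1}-Q_{m-1})1\{L_{m-1}\le k\}.$$
The $A_m^+$ are martingale differences for $(\mathcal F_m)$. The $A_m^-$ are backward martingale differences, since $A_m^-$ is $\mathcal H_{m-1}$-measurable and $\mathbb E[A_m^-\mid\mathcal H_m]=0$.

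We have $R_n=\sum_{m\le n}(Y_m-sI_{m,s+1})$. Hence, on $\{L_n\le k\}$,
$$R_n=\sum_{m\le n}A_m^--s\sum_{m\le n}A_m^++sQ_n.\tag{9}$$

*Step 2: the variances.* If $I_{m,s+1}=1$, then $L_{m,s+1}\le L_{m-1}$. Therefore
$$\sum_m\mathbb E(A_m^+)^2\le\mathbb E\sum_mI_{m,s+1}1\{L_{m-1}\le k\}\le k.$$

On $\{I_{m,s}=1\}$, Jensen's inequality gives $q_m(s)^2\le\mathbb E[x_m^2\mid\mathcal F_m]$. The right side is the conditional probability that both $m+1$ and $m+2$ join the cluster of $m$. Hence
$$\mathbb E(A_m^-)^2\le\mathbb E[Y_m^2;L_m\le k]\le m^2\,\mathbb P(G_m),$$
where $G_m$ is the event that $L_{m+2}\le k$ and that $m,m+1,m+2$ share a cluster of size $s+2$ in $\Pi_{m+2}$. Conditioning on $\mathcal H_{m+2}$ and using (8),
$$\begin{aligned}\mathbb P(G_m)&=\frac{(s+2)(s+1)s}{(m+2)(m+1)m}\,\mathbb E[M_{m+2,s+2};L_{m+2}\le k]\\&=\frac{s(s+1)}{m(m+1)}\,\mathbb E[I_{m+2,s+2};L_{m+2}\le k].\end{aligned}$$
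At most $k$ clusters reach size $s+2$ while $L_n\le k$. Thus
$$\sum_m\mathbb E(A_m^-)^2\le s(s+1)k.$$

*Step 3: the maximal bound.* Doob's inequality gives
$$\Big\|\sup_n\Big|\sum_{m\le n}A_m^+\Big|\Big\|_2\le2\sqrt k.$$
For fixed $N$, the sums $\sum_{n<m\le N}A_m^-$ form a martingale as $n$ decreases. Subtract them from $\sum_{m\le N}A_m^-$, apply Doob's inequality, and let $N\to\infty$. This gives
$$\Big\|\sup_n\Big|\sum_{m\le n}A_m^-\Big|\Big\|_2\le3\sqrt{s(s+1)k}.$$
Since $2s\sqrt k+s\le3\sqrt{s(s+1)k}$, (9) yields (2).

Apply Chebyshev's inequality and the Borel–Cantelli lemma with $k=2^i$. Almost surely, $\sup_{n:L_n\le2^i}|R_n|\le i\,2^{i/2}$ for all large $i$. This proves (3).

*Step 4: optimality.* We use a form of Kolchin's representation (see Pitman, 2006). Take the Ewens–Pitman partition with $0<\sigma<1$ and $\theta=0$, whose EPPF is
$$p(\boldsymbol n)=\frac{\sigma^{k-1}(k-1)!}{(n-1)!}\prod_{j=1}^kW^\sigma_{n_j}.$$
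Here $y_j=s-\sigma$, a new cluster opens with probability $K_n\sigma/n$, and $K_\infty=\infty$ almost surely.

Let $N$ be the last time at which there are $k$ clusters. List their sizes $Z_1,\dots,Z_k$ in uniformly random order. The probability of $(n_1,\dots,n_k)$, with sum $n$, is
$$\frac{n!}{k!\prod_jn_j!}\;p(\boldsymbol n)\,\frac{k\sigma}n=\prod_{j=1}^k\frac{\sigma W^\sigma_{n_j}}{n_j!}.$$
So the $Z_j$ are i.i.d. with full support on $\mathbb N$. Now $L_N\le k$, and
$$R_N=\sum_{j=1}^k\big[(s-\sigma)1\{Z_j\ge s\}-s1\{Z_j>s\}\big].$$
This has variance $ck$ for some $c=c(s,\sigma)>0$. ∎

### A.5 Proof of Corollary 4.2

We first show that, almost surely on $\{P_1>0\}$,
$$n\,q_n(a_n)/a_n=1+O(n^{-1/5}).\tag{10}$$

Let $e_n$ be the largest absolute difference, over the clusters of $\Pi_n$, between the frequency of a cluster and its size divided by $n$. A dust singleton contributes $1/n$. The fourth central moment of $\mathsf{Bin}(n,x)$ is at most $nx+3n^2x^2$. Summing over the atoms gives
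$$\mathbb E e_n^4\le(1+n+3n^2)/n^4\le5/n^2.$$

We have $|q_n(a_n)-a_n/n|\le\mathbb E[e_n\mid\mathcal F_n]$. By the inequalities of Jensen and Markov, this exceeds $n^{-1/5}$ with probability at most $5n^{-6/5}$. Since $\liminf a_n/n\ge P_1$, the Borel–Cantelli lemma gives (10).

It follows that $a_{\tau_j}\rho_j=y_j(1+o(1))$. The $y_j$ are nonnegative, and their averages are bounded by (3). Averaging and applying (3) completes the proof. ∎

### A.6 Proof of Corollary 4.3

We first show that, almost surely on $\{L_{\infty,s}=\infty\}$,
$$\log L_{n,s}-\sum_{m=\tau_1}^n\frac{\delta_{m,s}}m\quad\text{converges to a finite limit.}\tag{11}$$

Let $C_m=(I_{m,s}-sM_{m,s}/m)/L_{m,s}$, with $C_m=0$ if $L_{m,s}=0$. By (8), these are backward martingale differences, and
$$\sum_m\mathbb EC_m^2\le\mathbb E\sum_{m\ge\tau_1}I_{m,s}/L_{m,s}^2\le\pi^2/6.$$
So $C=\sum_mC_m$ exists in $L^2$, and $\sum_{m\le n}C_m=C-\mathbb E[C\mid\mathcal H_n]$. This converges almost surely by backward martingale convergence. Since $\sum_{m=\tau_1}^nI_{m,s}/L_{m,s}=\sum_{j\le L_{n,s}}1/j$, we obtain (11). Together with (3), it proves the first assertion.

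Now work on the event in the second assertion. There $P_0=0$, because dust makes $K_n$ grow linearly. So there are infinitely many positive atoms and $L_{\infty,s}=\infty$. It remains to prove $L_{n,s}=n^{\alpha+o(1)}$. This is immediate from $L_{n,s}\le K_n$ if $\alpha=0$, so assume $\alpha>0$.

We use standard occupancy estimates (compare Gnedin et al., 2007). Put
$$\mathcal N(t)=\#\{i\ge1:P_i\ge1/t\},\qquad\mathcal T(t)=\sum_{i\ge1}P_i1\{P_i<1/t\}.$$
Almost surely on $\{P_0=0\}$, for each rational $\varepsilon\in(0,1)$ and all large $n$,
$$\mathcal N(n^{1-\varepsilon})\le L_{n,s}\le K_n\le\mathcal N(n^{1+\varepsilon})+2n\mathcal T(n^{1+\varepsilon})+2\log n.\tag{12}$$
Both outer inequalities follow from the Borel–Cantelli lemma, applied given $P$:

- Each of the at most $n$ atoms of size at least $n^{\varepsilon-1}$ receives fewer than $s$ datapoints with probability at most $e^{s-n^\varepsilon/2}$.
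- The number of datapoints in atoms smaller than $n^{-1-\varepsilon}$ is binomial. It exceeds twice its mean plus $2\log n$ with probability at most $n^{-2}$.

The left half of (12) gives $\mathcal N(t)\le t^{\alpha+o(1)}$. Since $\alpha<1$,
$$\mathcal T(t)\le\sum_{i\ge0}\frac{\mathcal N(2^{i+1}t)}{2^it}\le t^{\alpha-1+o(1)}.$$
The last two terms of (12) are therefore $o(K_n)$, so $\mathcal N(n^{1+\varepsilon})\ge K_n/2$ for large $n$. Letting $\varepsilon\downarrow0$ gives $\mathcal N(t)=t^{\alpha+o(1)}$. Then (12) gives $L_{n,s}=n^{\alpha+o(1)}$. ∎

### A.7 Proof of Theorem 4.4

Throughout, take $s=1$.

**(a)** By (1), whenever $\Pi_n$ has a singleton,
$$q_n(1)\ge\frac{1-\sigma}{a_n-\sigma}\,q_n(a_n).$$
On $\{P_1>0,K_\infty=\infty\}$, (10) and $\tau_j\ge j$ give $y_j\ge1-\sigma-O(j^{-1/5})$. By (3),
$$\delta_{n,1}\le\sigma+O(K_n^{-1/5}).\tag{13}$$
If $\sigma<0$, this contradicts $\delta_{n,1}\ge0$. So $K_\infty<\infty$ almost surely on $\{P_1>0\}$, as required.

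Now let $\sigma\ge0$. By (11) and (13),
$$K_n\le n^{\sigma+o(1)}\quad\text{almost surely on }\{P_1>0\}.\tag{14}$$

Let $U_n$ be the dust plus the total mass of the atoms unseen at time $n$. With $\boldsymbol n$ the cluster sizes of $\Pi_n$, put
$$g_n=\mathbb E[U_n\mid\mathcal F_n],\qquad h_n=\mathbb E[U_n^2\mid\mathcal F_n],\qquad u_n=p(\boldsymbol n,2)/p(\boldsymbol n).$$
Thus $g_n$ is the predictive probability of a new cluster, and $\mathbb E[g_{n+1}\mid\mathcal F_n]=g_n-u_n$.

The conditional probability that $n+1$ joins an existing cluster and $n+2$ opens a new one is $g_n-h_n$. Apply the assumed comparison to the moves $(n_j+1,1)\mapsto(n_j,2)$, which leave the sizes unchanged when $n_j=1$. Writing $\boldsymbol n^{j+}$ for $\boldsymbol n$ with its $j$th part increased by one, we get
$$g_n-h_n=\sum_j\frac{p(\boldsymbol n^{j+},1)}{p(\boldsymbol n)}\le\sum_j\frac{n_j-\sigma}{1-\sigma}\,u_n\le\frac{n\,u_n}{1-\sigma}.$$
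Put $S_n=n^{1-\sigma}g_n$. Since $(1+1/n)^{1-\sigma}(1-(1-\sigma)/n)\le1$, it follows that
$$\mathbb E[S_{n+1}\mid\mathcal F_n]\le S_n+2n^{-\sigma}h_n.\tag{15}$$

To bound $h_n$, note that
$$\mathbb E\big[e^{-(K_{m+1}-K_m)}\mid P,X_1,\dots,X_m\big]=1-(1-e^{-1})U_m\le e^{-U_m/2}.$$
As $U_m$ is nonincreasing, this gives $\mathbb E\exp(nU_n/2-K_n)\le1$. Define
$$\zeta_n=(2K_n+4\log n)/n,\qquad\pi_n=\mathbb P(U_n>\zeta_n\mid\mathcal F_n).$$
Then $\mathbb E\pi_n\le n^{-2}$ and $h_n\le\zeta_ng_n+\pi_n$. So (15) becomes
$$\mathbb E[S_{n+1}\mid\mathcal F_n]\le(1+2\zeta_n/n)S_n+2\pi_n.$$

The theorem of Robbins and Siegmund (1971) states that a nonnegative adapted sequence satisfying this inequality has a finite limit almost surely on $\{\sum\zeta_n/n<\infty,\ \sum\pi_n<\infty\}$. By (14), this event contains $\{P_1>0\}$ up to a null set. There $n^{1-\sigma}g_n$ converges, and so does $\sum_{m<n}g_m/c_n(\sigma)$.

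By Lévy's extension of the Borel–Cantelli lemma, almost surely either $K_\infty<\infty$ or $K_n/\sum_{m<n}g_m\to1$. This proves (a).

**(b)** Suppose that $\mathbb P(K_\infty=k)>0$ for some $2\le k<\infty$. On this event there are $k$ positive atoms and no dust. Therefore
$$\mathbb E[1/\xi;D,K_\infty=k]\le\mathbb E[1/(x_1x_2);D,K_\infty=k]=k(k-1)\mathbb P(K_\infty=k)<\infty.$$
Under $\mathbb P(\cdot\mid D)$, the event $\{K_\infty=k\}$ has positive probability and is determined by $\Pi^*$. But $\int u^{-1}\beta_\ell^{\rm out}(du)=\infty$ for every $\ell$, which contradicts Theorem 3.4. Hence $K_\infty\in\{1,\infty\}$ almost surely.

If $P_1=0$, then $K_n=n$ and the limit is infinite. On $\{P_1>0,K_\infty=\infty\}$, reversing the inequalities that led to (13) gives
$$\delta_{n,1}\ge\sigma-O(K_n^{-1/5}).$$
By (11), $K_n\ge n^{\sigma/2}$ for large $n$. The negative parts of $(\delta_{n,1}-\sigma)/n$ are then summable. A second use of (11) shows that $\log K_n-\sigma\log n$ converges in $(-\infty,\infty]$. ∎

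## B. Details on the Examples

### B.1 Normalized Completely Random Measures

For a Lévy density $\lambda$ of infinite mass with Laplace exponent $\psi$, the EPPF is (Pitman, 2003)
$$p(\boldsymbol n)=\frac1{\Gamma(n)}\int_0^\infty v^{n-1}e^{-\psi(v)}\prod_j\kappa_{n_j}(v)\,dv,\qquad\kappa_c(v)=\int_0^\infty x^ce^{-vx}\lambda(x)\,dx.$$
Put $f(x)=x^{1+\sigma}\lambda(x)$. Up to a constant depending only on $\sigma$, the product $\kappa_c(v)\kappa_d(v)$ equals
$$\int_0^\infty z^{c+d-1-2\sigma}e^{-vz}\int u^{c-1}(1-u)^{d-1}f(zu)f(z(1-u))\,\beta(du)\,dz.$$

If $f$ is log-concave, then $f(zu)f(z(1-u))$ is a nonincreasing function of $|u-\frac12|$. So (7) gives the comparison with $\boldsymbol W^\sigma$.

Now take $\sigma=0$ and $f(x)=1\{x<1\}$. Each $z\in(1,2)$ gives a window with $0<\ell=1/z-\frac12<\frac12$. The strict case of (7) then yields $p(3,1)<2p(2,2)$.

### B.2 Necessity of Averaging

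Let $P_i=2^{-i}$ for $i\ge1$, and let $s=1$. Just before time $\tau_k$, the largest unseen atom $z$ is at least $2^{-k}$, and the unseen mass is at most $2z$. The new cluster is a size-biased pick from the unseen atoms. Given the earlier colors, its expected frequency is thus at least $z^2/(2z)$. Hence $y_k\ge\tau_k2^{-k-1}$.

Fix an integer $C\ge1$. The event that $X_m<k$ for all $m\le C2^k$ forces $\tau_k>C2^k$, and its probability tends to $e^{-2C}$. These events therefore occur infinitely often with positive probability, and hence almost surely by Kolmogorov's zero–one law. So $\limsup_ky_k\ge C/2$ for every $C$. ∎
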